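\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How to obtain error bars for a scalar time series obeying an unknown\\ 2nd order differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Markov analysis of a stochastically forced second order system estimates conditional moments, given position and velocity. Existing error bounds presuppose regularity of the unknown drift and diffusion functions. We show that this is unnecessary for a scalar signal. From one record of the positions, of length $T$ and known accuracy $\eta$, we compute finite-sample bounds on the mean absolute error of the estimated conditional moments of bounded, Lipschitz, locally time-averaged observables. The bounds hold with prescribed probability whenever position and velocity form a time-homogeneous strong Markov process. No smoothness, stationarity or mixing is needed. If the equation happens to have Lipschitz coefficients, bounded nondegenerate noise and a stationary, exponentially mixing solution with a well-behaved density, the bounds are asymptotically at most $T^\eps(T^{-1/2}+\eta^{1/3})$ for $\eta\le T^{-\eps}$, where $\eps>0$ can be chosen freely. The exponents $1/2$ and $1/3$ are optimal even for a linear equation with one unknown parameter. The method also tests the second order hypothesis itself and detects memory in stationary ergodic signals that satisfy a nondegeneracy condition. The proofs rest on crossings of trajectories in the phase plane. For vector-valued signals and for equations of higher order we prove that noisy samples admit neither such error bars nor such a test.
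\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}

\noindent A fluctuating signal with inertia is commonly described by the It\^o equation
\begin{equation}\label{sde}
\ddot X=f(X,\dot X)+g(X,\dot X)\,\xi(t),
\end{equation}
where $\xi=\dot W$ is Gaussian white noise. The state $\Y=(X,\dot X)$ is then a Markov process, and a Markov analysis \cite{friedrich} extracts its conditional moments from a time series. The phase plane is divided into bins, and the subsequent behaviour of the signal is averaged over all visits to a bin.

Usually only noisy positions are measured. Lehle and Peinke \cite{lehle} calculated the errors that arise when a difference quotient replaces the velocity, and removed them perturbatively for weak measurement noise. Other corrected estimators, parametric and nonparametric, are given in \cite{gloter,comte,brueckner,ferretti,pilipovic}.

These results leave open how far the outcome of an actual analysis can be trusted. Their error terms depend on the regularity of the functions that are to be determined, and they take the Markov property of $\Y$ for granted. Confidence bands for diffusions \cite{soehl} and nonparametric tests of the Markov property \cite{ait,chen} also assume smoothness and mixing, and they use an observed state. There is a general reason for this. For a continuously distributed covariate, assumption-free confidence intervals for a conditional mean cannot shrink \cite{barber}, and conditional independence cannot be tested \cite{shah}. What looks like noise could be a deterministic function of digits of the state that no bin resolves.

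We will show that this obstruction is absent for a scalar second order equation. Apart from the strong Markov property, the only input is a bound $\eta$ on the error of the recorded positions. We construct error bars that are valid for every such process, and that for a class of regular models shrink almost as fast as if the equation were known up to one parameter. They concern conditional moments over a finite time, averaged along the observed trajectory. They are not pointwise bounds on $f$ and $g$.

The argument has three parts. Along a trajectory a conditional moment is close to a bounded martingale, so it hardly changes during most short time windows. Two windows whose phase curves intersect must therefore have nearly the same conditional moment. Finally, such an intersection can be deduced from inaccurate positions alone. In this way the data supply the regularity that otherwise has to be assumed.

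Several ingredients have precedents. Path crossing is classical in one dimension \cite{karlin}, where Lowther used it to show that certain limits of diffusions remain Markov \cite{lowther}. Closest to our use of the plane is the work of Yadin and Yehudayoff \cite{yadin}, who control harmonic functions of planar random walks that converge to Brownian motion. Hore et al.\ \cite{hore} test conditional independence by comparing matched pairs under a monotonicity assumption. Switching between nearby pieces of a trajectory underlies twin surrogates \cite{thiel}, and pooling trajectories to reduce variance is the principle of temporal difference learning \cite{sutton,cheikhi}.

The setting is fixed in Sec.~\ref{sec_setting}, and crossings are treated in Sec.~\ref{sec_cross}. Error bars for standard binning and for a multi-lag approach are derived in Secs.~\ref{sec_standard} and \ref{sec_multi}. Their size is the subject of Sec.~\ref{sec_size}, and a linear test case provides the lower bound in Sec.~\ref{sec_lower}. Section~\ref{sec_test} tests the second order hypothesis, and Sec.~\ref{sec_high} shows what fails in higher dimension. Two longer proofs are given in the appendices.

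\section{Signal, record and conditional moments}
\label{sec_setting}

\noindent All processes are defined for $t\ge-1$ and adapted to a filtration $(\F_t)$ that satisfies the usual conditions. A \emph{signal} is a real process $X$ with continuously differentiable paths. It is a \emph{second order process} if $\Y=(X,\dot X)$ is a time-homogeneous strong Markov process. This means that there is a Borel family of laws $\Prob_\y$ such that, at every bounded stopping time $S\ge0$, the law of $X(S+\cdot)$ given $\F_S$ is $\Prob_{\Y(S)}$. Every non-exploding solution of Eq.~(\ref{sde}) with locally bounded coefficients and a well-posed martingale problem is of this kind \cite{ethier}. The initial law is arbitrary.

A \emph{record} is an adapted, piecewise continuous process $X^*$ on $[-1,T+1]$, where $T$ is a positive integer. It has \emph{accuracy} $\eta$ on the event
\begin{equation}
\A=\big\{\sup\nolimits_t|X^*(t)-X(t)|\le\eta\big\}.
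\end{equation}
Measurement noise that is independent of the signal can be included in $\F_{-1}$. As an example, take $n_s$ samples $X(k\Delta t)+\Gamma_k$, with independent centred Gaussian errors of variance $V$, and suppose that $|\dot X|\le v_{\max}$. Except with probability $\alpha$, the mean of the latest $k$ samples has accuracy
$v_{\max}k\Delta t+[2V\log(2n_s/\alpha)/k]^{1/2}$.
Strong measurement noise is thus admitted if the sampling is fine enough.

An \emph{observable} is a quantity of the form
\begin{equation}
F(t)=\frac1{s_0}\int_0^{s_0}\Phi\big(X(t+u+s_1),\dots,X(t+u+s_r)\big)\,du,
\end{equation}
where $s_0>0$, $0\le s_i\le1-s_0$ for $i\geq1$, and $\Phi$ is Lipschitz with values in $[0,1]$. The horizon of the observable serves as the unit of time. Clipped and rescaled powers of a second difference of $X$, as used for the velocity increments in \cite{lehle}, are possible choices of $\Phi$. Let $L\ge1$ bound both $1/s_0$ and the Lipschitz constant of $\Phi$ for the maximum norm. If $F^*$ is computed from the record, then
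\begin{equation}\label{lip}
|F(t)-F(t')|\le L|t-t'|,\qquad |F^*(t)-F(t)|\le L\eta\quad\text{on }\A .
\end{equation}

The \emph{conditional moment} is $h(\y)=\E_\y F(0)$, and we put $H(t)=h(\Y(t))$. Fix a window length $\delta$ and a grid step $\sigma$ such that $1/\delta$ and $\delta/\sigma$ are integers. For $0\le j<n=T/\sigma$ let
\begin{equation}
t_j=j\sigma,\qquad F_j=F(t_j),\qquad \mu_j=H(t_j).
\end{equation}
The interval $[t_j,t_j+\delta]$ is \emph{window} $j$. Angular brackets denote the average over $j$. Our aim is to estimate the $\mu_j$, which refer to the true, unobserved states, and to bound the error $\av{|\hat\mu-\mu|}$. A number $\ell>0$ sets the confidence level.

We will use Hoeffding's inequality in the following form. Let $\tau/\sigma$ and $T/\tau$ be integers. Suppose that $\chi_j$ is $\F_{t_j+\tau}$-measurable, lies in an $\F_{t_j}$-measurable interval of length $b$, and has $\E[\chi_j|\F_{t_j}]\le a$. Then
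\begin{equation}\label{hoeff}
\Prob\Big(\av{\chi}>a+b\sqrt{\ell\tau/(2T)}\Big)\le e^{-\ell}.
\end{equation}
Indeed, the average $A$ over one progression of times with spacing $\tau$ satisfies $\E e^{s(A-a)}\le e^{s^2b^2\tau/(8T)}$ for $s\geq0$. By convexity $\av\chi$ satisfies the same bound.

\section{Crossings in the phase plane}
\label{sec_cross}

\noindent The function $h$ is only known to be measurable. Its variation along a trajectory nevertheless obeys a universal bound.

\begin{lemma}\label{lem_osc}
Let $X$ be a second order process.

(a) There are random numbers $o_j\in[0,1]$ such that almost surely $|H(t)-\mu_j|\le o_j$ throughout window $j$, and
\begin{equation}
\Prob\big(\av{o}>\omega\big)\le e^{-\ell},\qquad \omega:=6\sqrt{L\delta}+2\sqrt{\ell/T}.
\end{equation}

(b) Let $\tau\le1$ be a multiple of $\sigma$ and $\zeta_j=(F-H)(t_j)-(F-H)(t_j+\tau)$. Then $\E[\zeta_j|\F_{t_j}]=0$ and $\E\av{\zeta^2}\le8L\tau$.
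\end{lemma}

\begin{proof}
Let $m_j(t)=\E[F(t_j+\tau)|\F_t]$, with right-continuous paths. For a stopping time $S$ with values in $[t_j,t_j+\tau]$, the strong Markov property gives $H(S)=\E[F(S)|\F_S]$. Hence $|H(S)-m_j(S)|\le L\tau$ by Eq.~(\ref{lip}). Both processes are optional, so by the optional section theorem \cite{dellacherie} this inequality almost surely holds at all times of the interval at once. Also $m_j(t_j+\tau)=H(t_j+\tau)$. With $a_j=H(t_j+\tau)^2-H(t_j)^2$ we obtain
\begin{equation}\label{energy}
\E\big[(H(t_j+\tau)-m_j(t_j))^2\,\big|\,\F_{t_j}\big]\le\E[a_j|\F_{t_j}]+2L\tau,\qquad \av a\le\tau/T,
\end{equation}
the second inequality by telescoping.

For (a), take $\tau=\delta$. Let $S_j$ be the supremum of $|m_j(t)-m_j(t_j)|$ over the window, and put $o_j=\min(1,S_j+2L\delta)$. By Doob's inequality and Eq.~(\ref{energy}), $\chi_j=S_j^2-4a_j$ has conditional mean at most $8L\delta$. Its conditional range has length at most $5$. By Eq.~(\ref{hoeff}), except with probability $e^{-\ell}$,
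\[
\av{S^2}\le8L\delta+4\delta/T+5\sqrt{\ell\delta/(2T)}\le14L\delta+2\ell/T .
\]
This gives $\av o\le\omega$ if $L\delta\le1$. Otherwise $\omega>1$ and there is nothing to prove.

For (b), put $U_j=F(t_j)-F(t_j+\tau)$. Then
\[
\zeta_j=\big(U_j-\E[U_j|\F_{t_j}]\big)+\big(H(t_j+\tau)-m_j(t_j)\big).
\]
Both terms are conditionally centred. The first has second moment at most $\min(1,L\tau)^2\le L\tau$. By Eq.~(\ref{energy}) the second has average second moment at most $3L\tau$.
\end{proof}

Next we detect intersections from positions. Let $x,y$ be functions on $[0,\delta]$. We say that $x$ \emph{sweeps across} $y$ with margin $\kappa$ if there are $s>0$ and $0\le u_0<u_1\le\delta-s$ such that $\Delta_u(t)=x(t+u)-y(t)$ satisfies
\begin{equation}\label{sweep}
\Delta_u(0),\,\Delta_u(s)>\kappa\ \ (u_0\le u\le u_1),\qquad
\inf_{[0,s]}\Delta_{u_0}<-\kappa,\qquad \inf_{[0,s]}\Delta_{u_1}>\kappa .
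\end{equation}
Let $x$ and $y$ now be the record in windows $i$ and $j$, shifted to $[0,\delta]$. The windows are \emph{linked} if Eq.~(\ref{sweep}) holds with $\kappa=2\eta$ for one of the pairs $(x,y)$, $(y,x)$, $(-x,-y)$, $(-y,-x)$.

\begin{lemma}\label{lem_cross}
On $\A$, linked windows contain times $t$ and $t'$, respectively, with $\Y(t)=\Y(t')$.
\end{lemma}

\begin{proof}
The true paths satisfy Eq.~(\ref{sweep}) with $\kappa=0$. The continuous function $u\mapsto\min_t\Delta_u(t)$ therefore has a zero in $(u_0,u_1)$. For this $u$ the minimum is attained in the interior of $[0,s]$, where $\Delta_u=\dot\Delta_u=0$. Thus both the positions and the velocities agree.
\end{proof}

Assign to each index $j$ a bin $c_j$, which may be any function of the record up to time $t_j$. The usual choice is the cell of a rectangular grid that contains
\begin{equation}\label{embed}
\Y^*_j=\Big(X^*(t_j),\ \frac{X^*(t_j)-X^*(t_j-\theta)}{\theta}\Big),\qquad 0<\theta\leq1.
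\end{equation}
Let $J_c=\{j:c_j=c\}$ and $n_c=|J_c|$, and write $\av{\cdot}_c$ for the average over $J_c$. Empty bins are omitted. Define
\begin{equation}\label{lp}
\D=\max\ \frac1n\sum_c\frac1{n_c}\sum_{i,j\in J_c}d_{ij}.
\end{equation}
The maximum runs over all pseudometrics $d\le1$ on the indices and all numbers $o_j\ge0$ such that $\av o\le\omega$ and $d_{ij}\le o_i+o_j$ for linked windows. This is a linear program of polynomial size, a metric relaxation of the kind used in \cite{leighton}. It depends only on the record.

On $\A\cap\{\av o\le\omega\}$, Lemmas~\ref{lem_osc} and \ref{lem_cross} show that $d_{ij}=|\mu_i-\mu_j|$ is feasible. The binning error $e_j=\mu_j-\av\mu_{c_j}$ of every second order process therefore satisfies
\begin{equation}\label{bias}
\Prob\big(\A,\ \av{|e|}>\D\big)\le e^{-\ell}.
\end{equation}

\section{Error bars for standard binning}
\label{sec_standard}

\noindent With the binning error under control, only the statistical error remains.

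\begin{theorem}\label{thm_standard}
Use a fixed list of $M$ bins, and put $\hat\mu_j=\av{F^*}_{c_j}$ and
\begin{equation}
R_0=\D+L\eta+\sqrt{(M+\ell)/T}.
\end{equation}
Then every scalar second order process satisfies $\Prob(\A,\ \av{|\hat\mu-\mu|}>R_0)\le2e^{-\ell}$.
\end{theorem}

\begin{proof}
On $\A$ the error is at most $\av{|e|}+L\eta+n^{-1}\sum_c|\sum_{j\in J_c}(F_j-\mu_j)|$. The last term is the maximum of $\av{s(c_j)(F_j-\mu_j)}$ over the $2^M$ choices of signs $s(c)=\pm1$. Apply Eq.~(\ref{hoeff}) to each choice, with $\tau=b=1$, $a=0$ and $\ell+M\log2$ in place of $\ell$. Then use Eq.~(\ref{bias}).
\end{proof}

\section{Multi-lag approach}
\label{sec_multi}

\noindent Fine bins make $\D$ small but $\sqrt{M/T}$ large. This conflict can be avoided. We follow the visits to a bin only for a short lag, which adds little variance by Lemma~\ref{lem_osc}(b). We then pass to other visits of the bins that have been reached. These are more numerous, so they can be followed for a longer lag.

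Fix $K\ge2$ and lags $\tau_1,\dots,\tau_K\in(0,1]$ that are multiples of $\sigma$, with $\tau_K=1$. Put $T_0=\lfloor T/(K+1)\rfloor$ and define the segments
\[
I_k=\{j:\ kT_0\le t_j<(k+1)T_0-1\},\qquad k=0,\dots,K .
\]
Let $n_c^0=|J_c\cap I_0|$, and choose integer quotas $0\le q_c\le n_c^0$ as functions of these counts. A bin with $q_c>0$ is \emph{retained}. Let $J_{k,b}$ consist of the first $q_b$ indices of $J_b\cap I_k$, or of all of them if there are fewer. At stage $k$ write $j^+=j+\tau_k/\sigma$.

For each bin $c$, start with $\pi_1^c(b)=\mathbf 1_{\{b=c\}}$ and define recursively
\begin{equation}\label{weights}
w^c_{k,j}=\begin{cases}\pi_k^c(b)/q_b,& j\in J_{k,b},\\ 0,&\text{otherwise},\end{cases}
\qquad
\pi^c_{k+1}(b)=\sum_jw^c_{k,j}\mathbf 1_{\{c_{j^+}=b\}}\quad(k<K).
\end{equation}
The estimate for all indices in bin $c$ is
\begin{equation}\label{multi}
\hat\mu(c)=\sum_{k<K}\sum_jw^c_{k,j}\,(F^*_j-F^*_{j^+})+\sum_jw^c_{K,j}F^*_j .
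\end{equation}
Its error bar involves the lost weight, the largest load on an index, and the largest weight in a unit of time:
\begin{equation}
\lambda^c=1-\sum_jw^c_{K,j},\qquad
B=\max_{k,\ q_b>0}\ \sum_c\frac{n_c\pi^c_k(b)}{q_b},\qquad
\beta^c_k=\max\Big(\frac1n,\ \max_{u\in\mathbb Z}\sum_{u\le t_j<u+1}w^c_{k,j}\Big).
\end{equation}
We set $B=0$ if no bin is retained. All these quantities are computed from the record.

\begin{theorem}\label{thm_multi}
Let $\hat\mu_j=\hat\mu(c_j)$ be given by Eq.~(\ref{multi}), and put
\begin{equation}\label{radius}
R=(2KB+1)(\D+L\eta)+\sum_c\frac{n_c}{n}\lambda^c
+\Big[48\,e^\ell KLB\,\frac{\log_2(2n)}{n}\sum_{k}\sum_{c:\,q_c>0}\frac{n_c^2\beta_k^c\tau_k}{q_c}\Big]^{1/2}.
\end{equation}
Then every scalar second order process satisfies $\Prob(\A,\ \av{|\hat\mu-\mu|}>R)\le2e^{-\ell}$.
\end{theorem}

\begin{proof}
At stage $K$, interpret all terms with index $j^+$ as zero. Put $\zeta_{k,j}=(F_j-\mu_j)-(F_{j^+}-\mu_{j^+})$. These variables are centred given $\F_{t_j}$, and $\E\sum_{j\in I_k}\zeta_{k,j}^2\le8nL\tau_k$. This follows from Lemma~\ref{lem_osc}(b) for $k<K$ and is trivial for $k=K$. We have
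\[
F_j-F_{j^+}=\zeta_{k,j}+(e_j-e_{j^+})+\big(\av\mu_{c_j}-\av\mu_{c_{j^+}}\big).
\]
Multiply by $w^c_{k,j}$ and sum over $j$ and $k$. Stage $k$ starts with the weights $\pi_k^c$, less what is lost at this stage, and ends with $\pi^c_{k+1}$. The last bracket therefore telescopes to a number between $\av\mu_c-\lambda^c$ and $\av\mu_c$. Since $\sum_cn_cw^c_{k,j}\le B$, we find on $\A$
\begin{equation}\label{split}
\av{|\hat\mu-\mu|}\le(2KB+1)\big(\av{|e|}+L\eta\big)+\sum_c\frac{n_c}n\lambda^c+\sum_{k,c}\frac{n_c}n|\Xi^c_k|,
\qquad \Xi_k^c=\sum_jw^c_{k,j}\zeta_{k,j}.
\end{equation}

The numbers $B$ and $\beta^c_k$ are not known when segment $k$ begins, so the last sum needs care. The number $B_k=\max_{q_b>0}\sum_cq_c\pi_k^c(b)/q_b$ is known at that time, and $B_k\le B$. Stages with $B_k=0$ contribute nothing. For integers $0\le i\le\log_2n$, let $\Xi_k^{c,i}$ be the sum $\Xi_k^c$ with a term deleted whenever the weight accumulated in its unit interval, including its own, exceeds $2^{-i}$.

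In $(2^iq_c/B_k)^{1/2}\,\Xi^{c,i}_k$, the coefficient of $\zeta_{k,j}$ is bounded and $\F_{t_j}$-measurable. The contribution of the interval $[u,u+1)$ is thus centred given $\F_u$. It is also $\F_{u+3}$-measurable, so contributions three or more units apart are orthogonal. By the Cauchy--Schwarz inequality its square is at most
\[
\frac{q_c}{B_k}\sum_{u\le t_j<u+1}w^c_{k,j}\zeta_{k,j}^2 .
\]
Since $\sum_cq_cw^c_{k,j}\le B_k$, it follows that
\[
\E\sum_{k,c,i}\frac{2^iq_c}{B_k\tau_k}\big(\Xi_k^{c,i}\big)^2\le24\,KLn\log_2(2n).
\]
Except with probability $e^{-\ell}$, the sum is at most $e^\ell$ times the right hand side. For each $k,c$ choose $i$ with $\beta^c_k\le2^{-i}<2\beta^c_k$. Then no term is deleted, and $\Xi^{c,i}_k=\Xi_k^c$. A second use of the Cauchy--Schwarz inequality bounds the last sum in Eq.~(\ref{split}) by the square root in Eq.~(\ref{radius}). Equation~(\ref{bias}) completes the proof.
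\end{proof}

\section{Size of the error bars}
\label{sec_size}

\noindent The assumptions of this section only serve to show that $R$ is small. Its validity does not depend on them.

A \emph{regular model} is a stationary solution of Eq.~(\ref{sde}), with $W$ a Brownian motion for $(\F_t)$, that has the following properties.
\begin{itemize}
\item The functions $f$ and $g$ are globally Lipschitz, and $0<g_0\le g\le g_1<\infty$.
\item The process $\Y$ is exponentially $\beta$-mixing, and $\E e^{a|\Y(0)|}<\infty$ for some $a>0$.
\item The density $\rho$ of $\Y(0)$ is positive and $C^1$, and $|\nabla\log\rho|$ grows at most polynomially.
\end{itemize}
An example is a particle with constant positive friction and temperature in a smooth potential $U$, where $U''$ is bounded and $xU'(x)\ge ax^2-C$ with $a>0$ \cite{mattingly}.

Given $0<\eps\le1$, let $K=\lceil4/\eps\rceil$, and let $Q$ be the largest integer with $Q^{-K}\ge\max\{1/T,(10\eta)^{2/3}\}$. Choose
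\begin{equation}\label{tuning}
\theta=Q^{-K},\qquad\sigma=\theta^2,\qquad\delta=Q\theta,\qquad\tau_k=Q^k\theta .
\end{equation}
Bin the points (\ref{embed}) by the grid $\theta^{3/2}\mathbb Z\times\theta^{1/2}\mathbb Z$. With $(x_c,v_c)$ the centre of bin $c$, put
\begin{equation}\label{quota}
q_c=\big\lfloor n_c^0\,e^{-\sqrt{\log T}}\big\rfloor\quad\text{if }\ n^0_c|v_c|\ge nQ^3\theta^{5/2},\qquad q_c=0\quad\text{otherwise}.
\end{equation}
None of these choices depends on the model.

\begin{theorem}\label{thm_rate}
Fix a regular model, an observable, $\ell$ and $\eps$. With the choices (\ref{tuning}) and (\ref{quota}),
\begin{equation}
\Prob\Big(\A,\ R>T^\eps\big(T^{-1/2}+\eta^{1/3}\big)\Big)\longrightarrow0\qquad(T\to\infty),
\end{equation}
uniformly over $\eta\le T^{-\eps}$ and over all records.
\end{theorem}

The proof is given in App.~\ref{app_rate}. Its main point is that stage $k$ spreads its weight over at least about $T\tau_{k-1}$ passages, each of which contributes a variance of order $\tau_k$. To bound $\D$ we use the following criterion. Two sets of windows are \emph{joined} if each member of one is linked to each member of the other.

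\begin{lemma}\label{lem_hub}
Let $E$ be a set of indices and $0<p\le1$. Suppose that for any $i,j\in J_c\setminus E$ there is a chain $\{i\},A_1,\dots,A_r,\{j\}$ of consecutively joined sets with $r\le3$, $A_k\subset J_c$ and $|A_k|\ge pn_c$. Then $\D\le2|E|/n+8\omega/p$.
\end{lemma}

\begin{proof}
Let $(d,o)$ be feasible. Each $A_k$ contains an index with $o\le\av o_c/p$. The triangle inequality through these indices gives $d_{ij}\le o_i+o_j+6\av o_c/p$. Use $d\le1$ for pairs that meet $E$, and sum.
\end{proof}

\section{Linear test case}
\label{sec_lower}

\noindent To see that the exponents cannot be improved, add an unknown constant force to the test case of \cite{lehle}:
\begin{equation}\label{linear}
\ddot X=-X-3\dot X+\vartheta+\xi,\qquad F(t)=\int_0^1\frac{du}{1+e^{-X(t+u)}} .
\end{equation}

\begin{theorem}\label{thm_lower}
There is $c_0>0$ with the following property. For large $T$, $0<\eta\le1$, any grid step and any estimator $\hat\mu$ computed from the record, there are $\vartheta\in[0,1]$ and a record of the stationary solution of Eq.~(\ref{linear}) such that
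\begin{equation}
\Prob\Big(\A,\ \av{|\hat\mu-\mu|}\ge c_0\big(T^{-1/2}+\eta^{1/3}/\sqrt{\log T}\big)\Big)\ge c_0 .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat the two terms separately. Here $c$ and $C$ denote positive constants. The impulse response of Eq.~(\ref{linear}) is positive. Hence $h$, which has a bounded gradient, has continuous and strictly positive derivatives with respect to the velocity and to $\vartheta$.

First take $X^*=X$, and compare $\vartheta=0$ with $\vartheta=c/\sqrt T$. By Girsanov's theorem the relative entropy of the two path laws is $O(c^2)$, so their total variation distance is at most $1/4$ for small $c$. With probability at least $3/4$, half of the states $\Y(t_j)$ lie in a fixed compact set. On this event the two sequences $\mu$ differ on average by at least a constant times $T^{-1/2}$. Under one of the two laws, the estimator therefore errs by half this amount with probability at least $1/4$.

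For the second term we may assume $\eta\ge T^{-3/2}$. Take $\vartheta=0$ and $\theta=\eta^{2/3}/\log T$, and let $X^*$ extrapolate linearly from the latest two values $X(k\theta)$. With probability tending to one its error is at most $C\theta^{3/2}\sqrt{\log T}\le\eta$.

Given all $X(k\theta)$, the Gaussian variables $X(t)$ and $\dot X(t)$ have variances at most $C\theta^3$ and $C\theta$. The latter variance is also at least $c\theta$. To see this, let $\varphi(s)=\theta\sin(r\pi s/\theta)\chi((s-t)/\theta)$, with a smooth cutoff $\chi$ that equals one near zero. For $r=1$ or $r=2$ we have $|\dot\varphi(t)|\ge1$. The variable $I=\int(\ddot\varphi+3\dot\varphi+\varphi)\,dW$ satisfies $\E[IX(s)]=\varphi(s)$. It is thus independent of the samples, while $|\E[I\dot X(t)]|\ge1$ and $\E I^2\le C/\theta$. The claim follows from the Cauchy--Schwarz inequality.

Let $X'$ be a conditionally independent copy of $X$ given the samples. With probability bounded below, the two states at $t_j$ lie in a fixed square, their velocities differ by at least $\sqrt\theta$, and their positions by at most $\theta$. Therefore $A=\av{|\mu-\mu'|}$ has $\E A\ge c\sqrt\theta$. Also $\E A^2\le C\theta$, and the Paley--Zygmund inequality gives $\Prob(A\ge c\sqrt\theta)\ge c$. Both copies have the same record and the same joint law with it, and the estimator errs by at least $A/2$ for one of them.
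\end{proof}

\section{Testing the second order hypothesis}
\label{sec_test}

\noindent The quantity $\D$ is also small for signals that are not Markov, and this yields a test. Call a signal \emph{nondegenerate} if
\begin{itemize}
\item it is stationary (hence extends to all times) and ergodic under the unit time shift,
\item $\Y(0)$ has a density $\rho$, and
\item for all small $s>0$, the law of $X(s)$ given $\Y(0)$ almost surely has no atoms.
\end{itemize}
Every nonconstant stationary ergodic Gaussian signal is nondegenerate, because its spectral measure has no atoms.

In this section $\sigma=\delta$. The points (\ref{embed}) are binned by a rectangular grid on a square, with one more bin for the outside. Let $c^0_j$ be the bin of the true state $\Y(t_j)$. The next lemma is proved in App.~\ref{app_nondeg}.

\begin{lemma}\label{lem_nondeg}
Fix a nondegenerate signal, an observable and $\gamma>0$. There are $\delta$, a grid, $\theta$ and $\eta_0>0$, all with rational parameters, with the following property. For each $\ell$, almost surely for all large $T$, every record of accuracy $\eta\le\eta_0$ has $\D\le\gamma$, and $c_j\ne c^0_j$ for at most $\gamma n$ indices. The grid can be taken arbitrarily large and fine, and $\theta$ arbitrarily small.
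\end{lemma}

In particular, $R_0$ can be made arbitrarily small for every nondegenerate second order process, however rough its coefficients are.

Let $G(t)$ be a Lipschitz function, with values in $[-1,1]$, of finitely many values $X(t-s)$, $s\ge0$. Let $G_j^*$ be its value at $t_j$ computed from the record, or zero if the record does not reach back far enough. With $\hat\mu$ from Theorem~\ref{thm_standard}, put
\begin{equation}
\mathcal S=\av{G^*(F^*-\hat\mu)} .
\end{equation}
Restrict $F$ and $G$ to rational time parameters and to countable families of Lipschitz functions that are dense for locally uniform convergence, the second family being closed under a change of sign. Enumerate all configurations $(F,G,\delta,\text{grid},\theta)$ with rational parameters. Use $\ell=\log(3\cdot2^k/\alpha)$ for the $k$-th of them, $k\geq1$. The test \emph{rejects} if $\mathcal S>2R_0$ for one of the first $T$ configurations.

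\begin{theorem}\label{thm_test}
Let $0<\alpha<1$.

(a) For every scalar second order process and all $T$ and $\eta$, $\Prob(\A,\ \text{reject})\le\alpha$.

(b) If $X$ is nondegenerate and $\Y$ is not Markov in its own filtration, there is $\eta_0>0$ such that almost surely, for all large $T$, every record of accuracy $\eta\le\eta_0$ is rejected.
\end{theorem}

\begin{proof}
(a) On $\A$ we have $\mathcal S\le\av{G^*(F-\mu)}+L\eta+\av{|\hat\mu-\mu|}$. By Eq.~(\ref{hoeff}) and Theorem~\ref{thm_standard}, this exceeds $2R_0$ with probability at most $3e^{-\ell}$. Sum over the configurations.

(b) Consider $a=\E\big[G(0)\big(F(0)-\E[F(0)|\Y(0)]\big)\big]$. Suppose that $a=0$ for all $F,G$ in the list. Letting $s_0\to0$ shows that the path on $[0,1]$ is conditionally independent of the past given $\Y(0)$. By stationarity and iteration, $\Y$ would be Markov. We can therefore fix $F,G$ with $a>0$.

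Apply Lemma~\ref{lem_nondeg} with $\gamma=a/20$. Choose the grid so large and fine that replacing $\Y(0)$ by its bin changes $a$ by less than $a/2$. Let $\mu^0(c)$ be the mean of $F_j$ over $J^0_c=\{j:c^0_j=c\}$, or zero if this set is empty. By the ergodic theorem, $\av{G(t_j)(F_j-\mu^0(c_j^0))}$ converges to a number greater than $a/2$. Moreover,
\[
n_c\,|\av{F^*}_c-\mu^0(c)|\le n_cL\eta+|J_c\triangle J^0_c| ,
\]
so $\av{|\hat\mu_j-\mu^0(c^0_j)|}\le L\eta+3\gamma$. For large $T$ it follows that $\mathcal S\ge a/2-3\gamma-C\eta$, where $C$ depends only on $F$ and $G$. On the other hand $2R_0\le2\gamma+2L\eta+o(1)$. After decreasing $\eta_0$, this configuration rejects.
\end{proof}

\begin{corollary}
Suppose that the positions of a sequence of scalar second order processes converge in law, locally uniformly, to a nondegenerate signal $X$. Then $(X,\dot X)$ is Markov. No convergence of the velocities and no bound on the coefficients is required.
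\end{corollary}

\begin{proof}
Otherwise use the single configuration found above, with $X^*=X$, $\eta=\eta_0$ and $3e^{-\ell}=1/4$. For some $T$ it rejects the limit with probability greater than $1/2$. For small $\theta$, nondegeneracy implies that almost surely no point (\ref{embed}) lies on a grid line. Under a small uniform perturbation of such a path the bins stay fixed, links persist, $\D$ does not increase, and $\mathcal S$ changes little. Almost every rejected path is thus an interior point of the rejection region. By weak convergence the approximating processes are eventually rejected with probability greater than $1/4$, contrary to the bound in (a).
\end{proof}

For example, a damped linear oscillator driven by Ornstein--Uhlenbeck noise is not such a limit of solutions of Eq.~(\ref{sde}), however nonlinear $f$ and $g$ are chosen.

\section{Higher dimension and higher order}
\label{sec_high}

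\noindent Now let $X\in\mathbb R^N$ obey an equation of order $m\ge2$, with state $\Y=(X,\dot X,\dots,X^{(m-1)})$. Observables and $\mu_j$ are defined as before. Let $\mathcal M$ be the class of stationary ergodic solutions of $X^{(m)}=f(\Y)+g\,\xi$, with smooth, globally Lipschitz $f$ and constant $g>0$.

The data are finitely many samples $X(k\Delta t)+\Gamma_k$ from $[-1,T+1]$. The noise vector is independent of $X$ and has a fixed density. The record, the estimates, the radius $R$ and the test may be any measurable functions of the data. Let $\A'$ be the event $\A$ with a strict inequality.

\begin{theorem}\label{thm_high}
Let $m\geq2$ and $mN\ge3$.

(a) If $\Prob(\A,\ \av{|\hat\mu-\mu|}>R)\le\alpha$ throughout $\mathcal M$, then $\Prob(\A',\ 2R<\av{|F-\mu|})\le2\alpha$ throughout $\mathcal M$.

(b) If $\Prob(\A,\ \text{reject})\le\alpha$ throughout $\mathcal M$, then $\Prob(\A',\ \text{reject})\le\alpha$ for every stationary ergodic process with continuous paths.
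\end{theorem}

The quantity $\av{|F-\mu|}$ is the intrinsic scatter of the observable, so a valid error bar cannot shrink as more data are collected. The proof combines the idea of hiding information in fine digits \cite{shah} with a Markovian projection \cite{gyongy}.

\begin{proof}
Let $X$ be stationary, ergodic and continuous. Close a long piece of a typical path to a periodic function $z$, and let $U$ be uniform on a period. By the ergodic theorem, the law of $z(U+\cdot)$ on $[-1,T+1]$ can be made arbitrarily close to that of $X$ in the weak topology. After a small uniform perturbation, $z$ is smooth and $\z=(z,\dots,z^{(m-1)})$ is an embedded closed curve. This follows from multijet transversality \cite{golubitsky}, since $\z(s)=\z(t)$ imposes $mN\ge3$ conditions on two variables, and $\dot\z(t)=0$ imposes $mN$ conditions on one. Hence there is a smooth, compactly supported $b$ with $b(\z)=(\partial_t+1)^mz$.

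Let $\mathbf O$ be the state of an independent stationary solution of $(\partial_t+1)^mO=\xi$. It is a nondegenerate Gaussian vector. Put $\tilde\Y(t)=\z(U+t)+g\,\mathbf O(t)$ and consider
\begin{equation}\label{mimic}
(\partial_t+1)^mX=b_g(\Y)+g\,\xi,\qquad b_g(\y)=\E\big[b(\z(U))\,\big|\,\tilde\Y(0)=\y\big].
\end{equation}
By Bayes' formula $b_g$ is smooth and bounded. It is Lipschitz, because its derivatives are conditional covariances of bounded variables. It\^o's formula for the stationary process $\tilde\Y$ shows that the law of $\tilde\Y(0)$ annihilates the generator of Eq.~(\ref{mimic}) on test functions. For a well-posed equation this implies invariance \cite[Theorem 4.9.17]{ethier}. By Girsanov's theorem all transition laws are equivalent to Lebesgue measure. The stationary solution is therefore ergodic and belongs to $\mathcal M$.

For this solution,
\[
\E|b_g(\Y)-b(\Y)|\le\E|b(\z(U))-b(\tilde\Y(0))|=O(g).
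\]
By Gronwall's inequality its mean uniform distance, on a bounded interval, from the solution of $(\partial_t+1)^mX=b(\Y)$ with the same initial state is $O(g)$. As $g\to0$, it thus converges in law to $z(U+\cdot)$. Furthermore, $F_j$ is within $O(g)$ in mean of a function of $\Y(t_j)$, so $\E|F_j-\mu_j|\to0$.

We obtain a sequence in $\mathcal M$ that converges in law to $X$ and along which $\av{|F-\mu|}\to0$ in probability. Couple the paths so that they converge uniformly almost surely. Translation of the noise density is continuous in $L^1$, so the data can be coupled to coincide with probability tending to one. This proves (b). Under the hypothesis of (a), it also gives $\Prob(\A',\ \av{|\hat\mu-F|}>R)\le\alpha$ for $X$. If $X\in\mathcal M$, combine this with the hypothesis and the triangle inequality.
\end{proof}

\section{Conclusions}

\noindent For a scalar signal, the strong Markov property of position and velocity is enough to control the error of a Markov analysis, provided that the accuracy of the positions is known. For regular models this generality costs at most an arbitrarily small power of $T$. The exponent $1/3$ reflects the relation $\eta\sim\theta^{3/2}$, which appears as the weak noise scaling in \cite{lehle} and here marks the limit of what a record can resolve. Among equations of order at least two, the scalar second order equation is the only one that admits such assumption-free inference from noisy samples.

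The constants are conservative, and we have not examined the numerical cost of Eq.~(\ref{lp}). For a practical use, Lemma~\ref{lem_hub} bounds $\D$ without solving the linear program, and any upper bound on $\D$ preserves validity.

\appendix

\section{Proof of Theorem \ref{thm_rate}}
\label{app_rate}

\noindent Let $T$ be large. Constants may depend on the model, $\eps$, $L$ and $\ell$, but not on $T$, $\eta$ or the record. We write $a\lesssim b$ for $a\le C(\log T)^Cb$, and $a\preceq b$ for $a\le T^{o(1)}b$. An event is \emph{typical} if its complement has probability $O(T^{-p})$ for every $p$. We work on $\A$ and impose polynomially many typical events. Put $\tau_0=\theta$. By construction $Q$ exceeds a fixed positive power of $T$, and
\begin{equation}
T\theta\ge1,\qquad \eta\le\theta^{3/2}/10,\qquad Q\le T^{\eps/4}.
\end{equation}

Three facts will be used.

(i) For Lipschitz $f,g$ with $g_0\le g\le g_1$, the transition density of $\Y$ is at most $Ct^{-2}$ for $0<t\le1$ \cite[Theorem 1.1]{delarue}. In particular $\rho$ is bounded.

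(ii) Let $a_i\ge0$ be adapted, with $\E[\sum_{i'\ge i}a_{i'}|\F_{t_i}]\le\kappa$ for all $i$. Expanding the power and conditioning successively gives Khasminskii's bound $\E(\sum_i a_i)^p\le p!\,\kappa^p$. Thus typically $\sum_i a_i\lesssim\kappa$. This remains true if $\kappa$ is random and known at the initial time.

(iii) Fix $r>0$ and a Lipschitz function $k$ with $k(0)=0$. If $\tau\le1/Q$ and $|\y|\lesssim1$, then
\[
\Prob_\y\Big(\sup_{u\le1}\big|\tau^{-1/2}\big(\dot X(\tau u)-\dot X(0)\big)-k(u)\big|\le r\Big)\ge p(k,r)>0 .
\]
Indeed, the drift $f$ typically contributes $\lesssim\sqrt\tau$. A Girsanov transformation, whose density has second moment at most $\exp(\|k'\|_\infty^2/g_0^2)$, turns the remainder into a martingale with quadratic variation at most $g_1^2$. By a time change it stays in $[-r/2,r/2]$ with probability bounded below. The Cauchy--Schwarz inequality transfers this bound to $\Prob_\y$.

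\subsection{Occupation times}

\noindent The exponential moment, Gronwall's inequality and the exponential martingale inequality show that typically, on $[-1,T+2]$,
\begin{equation}\label{modulus}
|\Y(t)|\lesssim1,\qquad \sup_{|t-t'|\le\tau}|\dot X(t)-\dot X(t')|\lesssim\sqrt\tau\quad(\theta\le\tau\le1).
\end{equation}
We only need the bins at distance $\lesssim1$ from the origin. For these, $\sum_c\theta^2\lesssim1$ and $\sum_c\theta^2/|v_c|\lesssim1$, the latter because $|v_c|\ge\sqrt\theta/2$. In this region $\rho$ changes by at most a factor $2$ over distances $\lesssim Q^{-1/2}$. Write $\rho_c=\rho(x_c,v_c)$.

A \emph{$\tau$-box} is a rectangle with sides $\lesssim\tau^{3/2}$ and $\lesssim\tau^{1/2}$. By Eq.~(\ref{modulus}), $c_j=c$ implies $\Y(t_j)\in U_c$ for a fixed $\theta$-box $U_c$ that is concentric with the bin and contains it. Define
\[
\mathcal G(U)=\sup_\y\ \sigma\sum_{0\le t_j\le1}\Prob_\y\big(\Y(t_j)\in U\big).
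\]
We claim that
\begin{equation}\label{green}
\mathcal G(U)\lesssim\tau\quad\text{for a $\tau$-box with }\tau\ge\theta,\qquad\quad \mathcal G(U_c)\lesssim Q\theta^{3/2}/|v_c| .
\end{equation}
The first bound follows from (i), since $\mathcal G(U)\le\sigma+\int_0^1\min(1,C|U|t^{-2})\,dt$. It implies the second if $|v_c|\le Q\sqrt\theta$.

For larger $|v_c|$, restart the process at its first grid time in $U_c$. Typically the velocity changes by less than $|v_c|/4$ up to time $t_*=v_c^2/(\log T)^C$, if $C$ is large. Before $t_*$ the process therefore stays in $U_c$ for a time $\lesssim\theta^{3/2}/|v_c|$. By (i), later times contribute $\lesssim\sigma+\theta^2/t_*\lesssim\theta^{3/2}/|v_c|$. This proves Eq.~(\ref{green}).

By (ii), the number of grid times in any unit interval at which $\Y$ lies in one of these boxes is typically bounded by $1/\sigma$ times the right hand sides of Eq.~(\ref{green}), up to logarithmic factors.

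\subsection{Bin counts}

\noindent Let $E_j\subset\{\Y(t_j)\in U_c\}$ be the time translates of an event determined by the signal on $[t_j-1,t_j+1]$. Let $\nu$ count their occurrences in one segment, or in the whole record. Typically
\begin{equation}\label{counts}
\tfrac12\E\nu-b_c\le\nu\le2\E\nu+b_c,\qquad b_c\lesssim nQ\theta^{5/2}/|v_c| .
\end{equation}
To see this, truncate the count in each unit interval at the bound just obtained, noting that $1/\sigma\le n\theta$. This typically changes nothing, and it changes the mean by less than any power of $T$. Split the unit intervals into progressions with spacing $\lceil\log^2T\rceil$. By Berbee's coupling \cite{berbee}, the counts in a progression agree with independent copies except with probability at most the sum of the $\beta$-mixing coefficients across the gaps. This probability is negligible, and Chernoff's bound gives Eq.~(\ref{counts}).

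Taking $E_j=\{\Y(t_j)\in U_c\}$ gives
\begin{equation}\label{upper}
n_c\lesssim n\theta^2\big(\rho_c+Q\sqrt\theta/|v_c|\big).
\end{equation}
Call $c$ \emph{good} if $\rho_c|v_c|\ge Q^2\sqrt\theta$. A good bin has $b_c\lesssim n\theta^2\rho_c/Q$, and also $|v_c|\ge Q\sqrt\theta$ because $\rho$ is bounded.

Let $E_j^c$ be the event that $\Y(t_j-\theta)$ lies within $(\theta^{3/2},\theta^{1/2})/20$ of $(x_c-\theta v_c,v_c)$, coordinatewise, and that the velocity then changes by at most $\sqrt\theta/10$ up to time $t_j$. On this event both $\Y(t_j)$ and $\Y_j^*$ lie in bin $c$. By (iii), $\Prob(E_j^c)$ is at least a constant times $\theta^2\rho_c$. Hence every good bin satisfies
\begin{equation}\label{lower}
n\theta^2\rho_c\lesssim|J_c\cap I_k|\le n_c\lesssim n\theta^2\rho_c,\qquad k=0,\dots,K.
\end{equation}

By Eq.~(\ref{upper}), a bin that passes the threshold in Eq.~(\ref{quota}) has $\rho_c|v_c|\gtrsim Q^3\sqrt\theta$. It is therefore good, and its quota is positive. The factor $e^{\sqrt{\log T}}$ exceeds every power of $\log T$, so by Eq.~(\ref{lower}) the quota is filled in every segment. Also $n_c\preceq q_c$.

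A bin that is not retained has $n_c\lesssim nQ^3\theta^{5/2}/|v_c|$. This follows from Eq.~(\ref{lower}) if it is good, and from Eq.~(\ref{upper}) otherwise. Thus
\begin{equation}\label{discard}
\sum_{q_c=0}n_c\lesssim nQ^3\sqrt\theta .
\end{equation}

\subsection{Links}

\noindent Let $\delta_i=2^{-i}\delta$ for $0\le i<I=\lfloor\frac12\log_2Q\rfloor$, so that $\delta_i\ge\sqrt Q\,\theta$. For a window $j$ in a retained bin $c$ put
\[
\phi_{j,i}(u)=\operatorname{sgn}(v_c)\,\delta_i^{-3/2}\big[X(t_j+\delta_iu)-x_c-v_c\delta_iu\big],\qquad0\le u\le1 .
\]
Since $\Y(t_j)\in U_c$, we have $|\phi_{j,i}(0)|+|\dot\phi_{j,i}(0)|\lesssim Q^{-1/4}$. Fix a large constant $r\ge4$ and a smooth $\psi\ge0$ with support in $(0,1/2)$ and maximum $4r$. The window is \emph{$i$-straight} if $|\phi_{j,i}|\le r$, and \emph{$i$-bent} if $|\phi_{j,i}-\psi|\le1$.

Within a bin, every $i$-straight window is linked to every $i$-bent one. To check this, let $x$ and $y$ be their records multiplied by $\operatorname{sgn}(v_c)$, and take $s=\delta_i/2$ in Eq.~(\ref{sweep}). With $\bar u=|v_c|u\,\delta_i^{-3/2}$ we have
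\[
\big|\delta_i^{-3/2}\Delta_u(t)-\bar u+\psi(t/\delta_i)\big|\le r+2 .
\]
The range $2r\le\bar u\le6r$ gives Eq.~(\ref{sweep}) with margin $\delta_i^{3/2}\ge2\eta$. It is admissible, because $|v_c|\ge\sqrt{Q\delta}$ implies $u\le\delta_i/2$.

Given $E^c_j$, the window is $i$-bent with probability bounded below, by (iii). For large $r$ and any $i,i'$, it is both $i$-straight and $i'$-straight with probability at least $1/2$, by Doob's inequality. By Eqs.~(\ref{counts}) and (\ref{lower}), each of these classes has $\gtrsim n_c$ members in bin $c$. An $i$-straight and an $i'$-straight window are therefore connected as in Lemma~\ref{lem_hub}: through the $i$-bent windows, those that are straight at both scales, and the $i'$-bent windows.

Few windows fail to be straight at every scale. Put $Z(t)=\int_{t_j}^{t_j+t}g\,dW$ and $S_i=\delta_i^{-1/2}\sup_{t\le\delta_i}|Z(t)|$. Typically $|\phi_{j,i}|\le1+S_i$. Let $V_i$ be $\delta_i^{-1/2}$ times the oscillation of $Z$ on $[\delta_{i+1},\delta_i]$, or on $[0,\delta_i]$ if $i=I-1$. Then
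\[
S_i\le\sum_{k\ge i}2^{-(k-i)/2}V_k,\qquad\text{so}\qquad \sum_iS_i\le4\sum_iV_i .
\]
Given the past at the start of its interval, $e^{V_i}$ has mean at most $C$. The probability that all $S_i$ exceed $r-1$ is therefore at most $(Ce^{-(r-1)/4})^I$, which is at most $\theta$ if $r$ is large. By Markov's inequality, with probability at least $1-\sqrt\theta$ this happens for at most $n\sqrt\theta$ windows. We impose this event as well. Since $\omega\lesssim\sqrt{Q\theta}$, Lemma~\ref{lem_hub} and Eq.~(\ref{discard}) give
\begin{equation}\label{Dbound}
\D\lesssim Q^3\sqrt\theta .
\end{equation}

\subsection{Weights}

\noindent Let $B^{(k)}=\max_{q_b>0}\sum_cn_c\pi_k^c(b)/q_b$. Equation~(\ref{weights}) gives $\sum_cn_c\pi^c_{k+1}(b)\le B^{(k)}n_b$ for every bin $b$. Since $B^{(1)}=\max_{q_b>0}n_b/q_b\preceq1$ and $K$ is fixed, we obtain $B\preceq1$. Weight is lost only in bins that are not retained, so by Eq.~(\ref{discard})
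\begin{equation}\label{lost}
\sum_c\frac{n_c}n\lambda^c\preceq Q^3\sqrt\theta .
\end{equation}

Fix a retained bin $c$. By Eq.~(\ref{modulus}) and induction, $\pi^c_k(b)>0$ implies that $U_b$ lies in a fixed $\tau_{k-1}$-box $U^c_k$ with centre $(x_c+v_c(\tau_1+\dots+\tau_{k-1}),v_c)$. As $\tau_{k-1}\le1/Q$, the values $\rho_b$ and $\rho_c$ differ by at most a factor $2$. We claim that for retained $b$
\begin{equation}\label{spread}
\pi_k^c(b)\preceq Q^{-2(k-1)},\qquad\text{and hence}\qquad
w_k^{\max}:=\max_{q_b>0}\frac{\pi^c_k(b)}{q_b}\preceq\frac{\sigma}{T\rho_c\tau_{k-1}^2}.
\end{equation}
This is trivial for $k=1$. Assume it for some $k<K$. We have $\pi^c_{k+1}(b)\le\sum_ia_i$, where
\[
a_{j^+}=w^c_{k,j}\,\mathbf 1_{\{\Y(t_{j^+})\in U_b\}}
\]
is an adapted sequence. Condition on $\F_{t_i}$, with $t_i\ge kT_0$. The terms at times in $[t_i,t_i+\tau_k)$ have total conditional mean at most $w_k^{\max}\mathcal G(U_b)/\sigma$. For a later term $a_{j^+}$, condition first on $\F_{t_j}$ and use (i). Since $\sum_jw^c_{k,j}\le1$, fact (ii) applies with
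\[
\kappa=w_k^{\max}\mathcal G(U_b)/\sigma+C|U_b|\tau_k^{-2},
\]
which is known at time $kT_0$. If $b$ is retained and $\pi^c_{k+1}(b)>0$, then $\rho_c|v_b|\gtrsim Q^3\sqrt\theta$. Equation~(\ref{green}) now gives
\[
\kappa\preceq\frac{Q^{-2(k-1)}\,Q}{T\sqrt\theta\,\rho_c|v_b|}+Q^{-2k}\preceq Q^{-2k}.
\]
This proves Eq.~(\ref{spread}) for $k+1$.

The weight $w^c_{k,j}$ vanishes unless $\Y(t_j)\in U^c_k$. This happens for $\lesssim\tau_{k-1}/\sigma$ indices per unit interval. Hence $\beta_k^c\preceq1/(T\rho_c\tau_{k-1})$, and
\begin{equation}\label{noise}
\frac1n\sum_k\sum_{q_c>0}\frac{n_c^2\beta_k^c\tau_k}{q_c}\preceq\sum_c\theta^2\rho_c\,\frac{Q}{T\rho_c}\preceq\frac QT\le Q\theta .
\end{equation}
Inserting Eqs.~(\ref{Dbound}), (\ref{lost}) and (\ref{noise}) into Eq.~(\ref{radius}) gives $R\preceq Q^3\sqrt\theta$. Finally $Q^3\le T^{3\eps/4}$, and the maximality of $Q$ gives $\sqrt\theta\le C(T^{-1/2}+\eta^{1/3})$. \hfill$\square$

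\section{Proof of Lemma \ref{lem_nondeg}}
\label{app_nondeg}

\noindent Let $Q\geq5$ be a large integer and $\epsilon=Q^{-2}$. In this appendix $C$ denotes absolute constants. Choose $\delta$ so small that $\sqrt{L\delta}\le\epsilon$, that $\dot X$ has a zero in $[0,\delta]$ with probability less than $\epsilon$, and that the law of $X(s)$ given $\Y(0)$ has no atoms for $s=\delta/2$.

Let $m(\y)$ be a Borel version of the conditional median of $X(s)$. Give a path $x$ the sign of $x(s)-m(x(0),\dot x(0))$. Given the initial state, each sign has probability $1/2$. By inner regularity and Lusin's theorem, there are compact sets $\mathcal K^+,\mathcal K^-\subset C^1[0,\delta]$ of total probability at least $1-2\epsilon$ with the following properties. Their members have the indicated sign and a nowhere vanishing velocity, and $x\mapsto m(x(0),\dot x(0))$ is continuous on their union.

If $x\in\mathcal K^+$ and $y\in\mathcal K^-$ have the same initial state, then $x(s)>y(s)$ and $\dot x(0)\dot y(0)>0$. By compactness this remains true when their initial states are within some distance $b>0$. Decrease $b$ so that $\rho$ is within $\epsilon$ in $L^1$ of its cell averages on every rectangular grid with sides at most $b$. Consider the compact set of such pairs with
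\begin{equation}\label{pairs}
x(0)=y(0),\qquad b/Q\le\dot y(0)-\dot x(0)\le b .
\end{equation}

If both paths increase, then $x$ sweeps across $y$ with a positive margin, for $u_1=s$ and small $u_0>0$. Indeed, $\Delta_u(0)\ge x(u_0)-x(0)>0$. Both $\Delta_u(s)$ and $\inf_t\Delta_s(t)$ are at least $x(s)-y(s)>0$. Finally $\Delta_0(t)<0$ for small $t>0$, so $\inf_t\Delta_{u_0}(t)<0$ for small $u_0$. If both paths decrease, the same argument applies to $(-y,-x)$.

For continuous paths, Eq.~(\ref{sweep}) is an open condition. By compactness there are $\kappa>0$ and $0<a\le b$ such that the margin $\kappa$ is attained for all these pairs, even when $x(0)=y(0)$ is relaxed to $|x(0)-y(0)|\le a$. Use cells of size $a\times b$ on a square of probability at least $1-\epsilon$. The parameters can be chosen rational, with $a$ and $b$ arbitrarily small and the square arbitrarily large.

Choose first $\theta$ and then $\eta_0\le\kappa/4$ so small that, with probability at least $1-\epsilon$, the distance of $\Y(0)$ from the grid lines exceeds
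\[
\big|\dot X(0)-(X(0)-X(-\theta))/\theta\big|+3\eta_0/\theta .
\]
Call $j$ \emph{exceptional} if this fails at time $t_j$, if $\Y(t_j)$ is outside the square, or if the signal in window $j$ is not in $\mathcal K^+\cup\mathcal K^-$. This notion does not depend on the record. The shift by $\delta$ is ergodic, since one of its powers is. Hence almost surely at most $5\epsilon n$ indices are exceptional for large $T$. All others have $c_j=c_j^0$.

Cut each cell into $Q$ velocity slices of equal height. Let $A_c^+$ consist of the non-exceptional windows of sign $+$ that start in the lowest slice. Let $A_c^-$ consist of the non-exceptional windows of sign $-$ that start in the highest slice. The limiting frequency of a given slice and sign is half the probability of the slice. By the choice of $b$, for large $T$,
\[
\sum_{\text{cells }c}\ \sum_\pm\Big|\,|A_c^\pm|-\frac{n_c}{2Q}\Big|\le C\epsilon n .
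\]
The cells in which $A_c^+$ or $A_c^-$ has fewer than $n_c/(4Q)$ members therefore hold at most $Cn/Q$ indices. Let $E$ consist of these indices, the exceptional ones, and those in the two lowest or two highest slices of a cell. Then $|E|\le Cn/Q$.

By Eq.~(\ref{pairs}) and $\kappa\ge4\eta$, the sets $A_c^+$ and $A_c^-$ are joined. For the same reason, a window in $J_c\setminus E$ is joined to $A_c^-$ if its sign is $+$, and to $A_c^+$ if its sign is $-$. For large $T$ we have $\omega\le7\epsilon$. Lemma~\ref{lem_hub} with $p=1/(4Q)$ gives $\D\le C/Q$, and it remains to take $Q$ large. \hfill$\square$

\end{document}
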